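\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Ql}{\underline{Q}}

\title{Decentralized Cooperative Reinforcement Learning without\\ a Common State: Hierarchy Is the Only Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret guarantees for decentralized cooperative reinforcement learning typically rely on a state that every agent sees. We study turn-based Markov decision processes in which each state is seen by the agent who acts there and by an arbitrary set of other agents. There is no communication channel, and no state needs to be common. We show that the cost of learning is governed by one parameter of the information structure: the depth $D$ of its deepest \emph{hierarchy}, a sequence of decisions whose makers are blind to the later decisions in the sequence. For every information structure with $S$ states, $A$ actions per state and horizon $H$, we give a deterministic algorithm whose regret over $T$ episodes is $\otil(HS^{5/2}\sqrt{(eSA/D)^DT})$, plus a term polylogarithmic in $T$. Thus any fixed number of agents can learn an optimal policy with regret polynomial in the horizon, even if each sees only its own states. We also prove lower bounds exponential in $D$. For every structure that allows steps to be skipped, the minimax regret in terms of $A$ and $T$ is $\widetilde\Theta(\sqrt{A^DT})$ for large $T$. In the standard layered model, a family of observation patterns is learnable with polynomial regret if and only if its depth is bounded.
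\end{abstract}

\section{Introduction}

In many cooperative systems, control passes from one agent to another, and an agent sees the system only while it is in charge. A router sees a packet while holding it, and a module in a pipeline sees only its own input. Such agents share an objective and can be told the end-to-end reward, but they need not have any other observation in common. Executing an optimal policy is easy, because whoever acts knows the current state. Learning one is difficult. To explore a state, all agents who act before it must steer toward it, and most of them never find out whether it was reached.

The two standard tools do not resolve this difficulty. The common information approach \citep{nayyar} simulates a coordinator who knows what all agents know. Here the coordinator would see only rewards, and the cost of learning a Markov decision process (MDP) from rewards alone is exponential in the horizon $H$ \citep{zhuo}. The second tool is due to \citet{kao}, who study a leader with $A$ actions and a better-informed follower with $B$ actions. They obtain $\sqrt T$ regret by making the leader more optimistic than the follower. They also observe that if each agent must compensate for the other's regret, the bonuses compound to $(AB)^{H/2}$. They avoid this by letting the follower, who sees everything, plan for both. When two agents alternate and neither sees the other's states, nobody can play this role. Their paper closes by asking what happens under other information structures, with more agents.

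In this paper, we answer this question for turn-based teams in which the acting agent knows the state. We allow any number of agents, any assignment of states to agents, and any set of additional observers for each state. Roughly, a \emph{hierarchy} is a sequence of decisions such that the maker of each can remain blind to all the later ones. We show that the length $D$ of the longest hierarchy determines whether the team can learn efficiently.

In more detail, we first show that hierarchies are expensive (Theorem~\ref{thm:lower}). A hierarchy of depth $D$ can force regret $\Omega(\sqrt{A^DT})$. This is the rate of the deep hierarchical bandit of \citet{kao}, but the reason is different. Their bandit has $A^D$ unknown means. Our instance has only $D$ states, and a centralized learner would solve it at polynomial cost.

Next, we prove our main result, which is that nothing else is expensive (Theorem~\ref{thm:main}). For every information structure, the agents can achieve
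\[
\Reg(T)=\otil\big(HS^{5/2}\sqrt{KT}+HS^{14}AK^2\big),\qquad K\le (eSA/D)^D,
\]
where $K$ counts the hierarchies together with the actions along them.\footnote{$\otil(\cdot)$ hides factors polylogarithmic in $S$, $T$ and the inverse failure probability. Here $S$ is the total number of states over all steps.} No reachability or identifiability assumption is needed. The depth is at most the number of agents, however often control changes hands. In particular, two agents who see only their own states retain the $\sqrt{ABT}$ rate, up to a factor polynomial in $S$. The depth can also be far smaller than the number of agents. For example, if every $b$-th step is public, then $D\le b$.

The proof rests on one observation. Suppose that the team fails to reach a state because some agent, who cannot see it, keeps choosing a poor action. Then that agent's action measurably changes how often the state is visited, so the agent can signal to the state's observers. Every failure to cooperate therefore creates a channel. We use these channels to show that any chain of failures that persists must be a hierarchy, and we then enumerate the hierarchies.

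Our agents agree on a schedule in advance and signal through the unknown dynamics. This is more coordination than \citet{kao} require, although it uses neither messages nor shared randomness. We have not optimized the powers of $S$, and we do not improve their bound in their own model.

\paragraph{Related work.}
Decentralized learning of a team optimum has been studied with hidden actions or private rewards in bandits \citep{chang21,chang23} and in MDPs \citep{kao,yongacoglu,xu}. In these MDP models, all agents observe the state. \citet{hou} studies agents who see only the jobs forwarded to them and an end-to-end outcome. His losses are adversarial, but his system is a known deterministic tree, so reaching a state requires no learning. \citet{li} prove finite-sample convergence for workflows in which agents with local observations hand control to one another. \citet{liu} obtain quasi-polynomial guarantees under partial observability by assuming that information is shared. \citet{altabaa} bound sample complexity through a graph parameter of the information structure, for a single learner who receives all observable variables. For such a learner, our model is an ordinary MDP. To our knowledge, polynomial regret was not previously known even for two alternating agents with private states. Appendix~\ref{app:related} credits the techniques that we build on.

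\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. Ties are always broken toward the smallest index.

\paragraph{Turn-based teams with private states.}
An \emph{information structure} specifies a directed graph $G$ on the states $[S]$ and a terminal symbol $\bot$. Every state has an outgoing edge, and every edge leads to a larger state or to $\bot$. Each state $s$ has an \emph{owner} $o(s)\in[N]$, a set of \emph{observers} $O(s)\subseteq[N]$ containing $o(s)$, and an action set $[A_s]$. Every agent owns a state, so $N\le S$. Let $A=\max_sA_s$, and let $H$ be the largest number of states on a path of $G$.

An MDP on this structure consists of an initial distribution, a transition kernel $P(\cdot|s,a)$ supported on the out-neighbors of $s$, and reward distributions on $[0,1]$. All three are unknown. When an episode visits $s$, the agents in $O(s)$ are told so, and $o(s)$ chooses an action that nobody else sees. When the episode reaches $\bot$, each agent is told the total reward, and also the reward-to-go from each visited state that it observed. The agents know the structure, the number of episodes $T$, and the index of the current episode. They observe nothing else.

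A policy $\pi$ assigns an action to each state, and each agent stores only the entries for its own states. Let $d^\pi(s)$ be the probability that $\pi$ visits $s$. We use the usual value functions $V^\pi,Q^\pi,V_*,Q_*$, and the gaps $\Delta(s,a)=V_*(s)-Q_*(s,a)$. With $\bar V_*$ denoting the mean of $V_*$ under the initial distribution, the regret is
\[
\Reg(T)=\sum_{t=1}^T\Big(\bar V_*-\E[\text{total reward in episode }t\mid\text{all earlier episodes}]\Big).
\]

\paragraph{Hierarchies.}
Paths include their endpoints, and a single state counts as a path.

\begin{definition}\label{def:hier}
A \emph{hierarchy} is a sequence of $k\ge1$ states $y_1<\dots<y_k$ on a common path of $G$ with the following property. For every $j<k$, some path from $y_{j+1}$ to $y_k$ passes through all of $y_{j+1},\dots,y_k$ and contains no state observed by $o(y_j)$. The \emph{depth} $D$ of the structure is the largest length of a hierarchy, and
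\[
K=\sum_{\text{hierarchies }(y_1,\dots,y_k)}\ \prod_{j=1}^kA_{y_j}.
\]
\end{definition}

The states of a hierarchy have distinct owners, so $D\le N$. Also, $K\le\sum_{k=1}^D\binom SkA^k\le(eSA/D)^D$. The definition simplifies for two natural classes of structures.
\begin{itemize}
\item A structure is \emph{transitive} if $G$ is transitively closed, so that an episode may skip steps or end early. The condition then says that $o(y_j)\notin O(y_l)$ whenever $j<l$.
\item A structure is \emph{layered} if it has $H$ layers of $n$ states with $A$ actions each, and the owner and observers of a state depend only on its layer. The edges join each state to all states of the next layer, and the last layer to $\bot$. We call the list of owners and observers the \emph{pattern}. For states in layers $h_1<\dots<h_k$, the condition says that the owner of layer $h_j$ observes no layer in the interval $[h_{j+1},h_k]$.
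\end{itemize}
For example, consider a layered pipeline with one agent per layer, in which each agent sees all earlier layers and the next $r$ layers. Its depth is $\lceil H/(r+1)\rceil$. In any layered structure, if one of every $b$ consecutive layers is public, then $D\le b$. The MDP of \citet{kao} has a leader's state $(h,s)$ followed by a follower's state $(h,s,a)$. Both agents know both states, so $D=1$.

\paragraph{Benchmark.}
Our regret is measured against the optimal policy of the fully observed MDP. A learner who pools all observations attains regret $\otil(\mathrm{poly}(S,A,H)\sqrt T)$ under every structure \citep{azar}. Any larger cost is therefore due to decentralization.

\section{The Cost of a Hierarchy}\label{sec:lower}

Consider a combination lock whose digits are entered by different agents. A centralized learner opens it one digit at a time, by watching which choice lets the episode advance. In a hierarchy, a later agent may learn the digits of the earlier agents, but it has no way to tell them. The team is then reduced to trying all combinations.

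\begin{theorem}\label{thm:lower}
Define $W$ in either of the following ways.
\begin{enumerate}
\item[(a)] The structure is transitive. The sets $Y_1,\dots,Y_k$ are consecutive nonempty segments of a path, and no owner of a state in $Y_j$ observes a state in $Y_l$ for $l>j$. Let $W=\prod_{j}\big(1+\sum_{s\in Y_j}(A_s-1)\big)$. In particular, every hierarchy gives $W=\prod_jA_{y_j}$.
\item[(b)] The structure is layered, and $W=\min\{A,n-1\}^D$.
\end{enumerate}
If $W\ge2$, then for every algorithm, even one with shared randomness, there is an MDP on the structure with $\E[\Reg(T)]\ge\frac1{32}\min\{T,\sqrt{WT}\}$.
\end{theorem}

\begin{proof}
Both constructions are locks with $k$ digits. Digit $j$ has $C_j$ possible choices, of which $\theta_j$ is correct, and $\prod_jC_j=W$. An episode \emph{succeeds} if all $k$ choices are correct. Its only reward is one Bernoulli bit, with mean $\frac12+\gamma$ on success and $\frac12$ otherwise.

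In case (a), the episode starts at the first state of $Y_1$. At every state of $Y_j$ except the last, action $1$ moves to the next state of $Y_j$. The other $C_j=1+\sum_{s\in Y_j}(A_s-1)$ state-action pairs of $Y_j$ are the choices for digit $j$. For $j<k$, choice $\theta_j$ moves to the first state of $Y_{j+1}$. Every other choice, and every choice for digit $k$, pays the bit and ends the episode. Put $Z_j=Y_1\cup\dots\cup Y_j$.

In case (b), let $k=D$, and let $h_1<\dots<h_k$ be the layers of a longest hierarchy. Put $C_j=C=\min\{A,n-1\}$. In each layer we use a dead state $0$ and live states $1,\dots,C$. The episode starts in state $1$ of layer $1$. Each transition copies the current label and ignores the action, with the following exceptions.
\begin{itemize}
\item At a live state of layer $h_j$, action $a$ replaces the label by $\min\{a,C\}$. This is the choice for digit $j$.
\item On entering layer $h_{j+1}$, for $1\le j<k$, the label becomes $1$ if it equals $\theta_j$, and $0$ otherwise.
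\item The bit is paid at layer $h_k$, and all later states are $0$.
\end{itemize}
Let $Z_j$ consist of the layers before $h_{j+1}$ if $j<k$, and of all layers if $j=k$.

First take $\gamma=0$, so that the bits are fair coins independent of the trajectories. Fix these coins and all random seeds of the agents. The agents who enter digits $1,\dots,j$ observe only the coins, their own actions, states in $Z_j$, and possibly the constant states after layer $h_k$. The part of a trajectory inside $Z_j$ is determined by their actions and by $\theta_1,\dots,\theta_{j-1}$. By induction on time, their actions in all episodes are functions of $\theta_1,\dots,\theta_{j-1}$ alone. Now draw $\theta$ uniformly. In any given episode, conditionally on the first $j-1$ choices being correct, the $j$-th is correct with probability $1/C_j$. Hence each episode succeeds with probability $1/W$. Averaging over the coins and seeds, we find a fixed $\theta$ for which the number $U$ of successes satisfies $\E_{\theta,0}[U]\le T/W$.

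Now let $\gamma=\frac18\min\{1,\sqrt{W/T}\}$. The MDPs $(\theta,0)$ and $(\theta,\gamma)$ differ only in the reward of successful episodes. By the chain rule, the KL divergence from the first law of the complete history to the second is
\[
-\tfrac12\ln(1-4\gamma^2)\,\E_{\theta,0}[U]\le4\gamma^2T/W.
\]
Pinsker's inequality gives $\E_{\theta,\gamma}[U]\le T/W+T\gamma\sqrt{2T/W}\le3T/4$. The expected regret in $(\theta,\gamma)$ is therefore $\gamma(T-\E_{\theta,\gamma}[U])\ge\gamma T/4$.
\end{proof}

The dependence of $K$ on $S$ is also necessary in general. Take the transitive closure of a path, and cut it into $D$ equal segments, each owned and seen by a different single agent. With $A\ge2$ actions per state, $K=(1+SA/D)^D-1$, while case (a) gives $W=(1+S(A-1)/D)^D\ge2^{-D}K$.

\section{Learning MDPs with Private States}\label{sec:upper}

The main difficulty is exploration. If the team had policies that reach every state often enough, each owner could compare its actions using only the rewards-to-go. A single learner builds such policies by dynamic programming. To reach a state $x$, it goes backward through the states $z<x$, and picks at each the action after which $x$ is visited most often. In our model this comparison can be made by the observers of $x$, while its result is needed by the owner of $z$.

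An initial idea is to set up a communication network through the dynamics and then run a centralized algorithm. Unfortunately, such a network may not exist, as Theorem~\ref{thm:lower} shows. Even when it exists, its links may be weak, or may lie behind states that cannot yet be reached. Moreover, a sender need not know whether it has been heard.

We therefore let the agents \emph{attempt} to pass on each result, without ever verifying the attempt. An agent who hears nothing keeps a default action. The attempts use exactly the experiments in which earlier failures could have mattered. We then cover the remaining failures by enumeration, using the following objects.

\paragraph{Guides and routes.}
A \emph{route} to $y$ is a sequence $\rho=(y_1,a_1,\dots,y_{k-1},a_{k-1},y_k)$ in which $(y_1,\dots,y_k)$ is a hierarchy, $y_k=y$, and $a_j\in[A_{y_j}]$. Let $\calR(y)$ be the set of routes to $y$, so that $\sum_yA_y|\calR(y)|=K$.

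Exploration proceeds in stages $y=1,\dots,S$. Stage $y$ computes fresh policies $\pi^1,\dots,\pi^y$, called \emph{guides}, where $\pi^x$ tries to reach $x$. At the end of the stage, each $\rho\in\calR(y)$ is assigned a policy on the states below $y$. With $y_0=0$, this policy plays $a_j$ at $y_j$, and follows $\pi^{y_j}$ on the states strictly between $y_{j-1}$ and $y_j$. Later stages do not change it. We write
\[
\mu(y)=\sum_{\rho\in\calR(y)}d^\rho(y).
\]

\paragraph{Probes.}
The experiment $\textsc{Probe}(z,a,\pi,m)$ plays $m$ episodes for each $\rho\in\calR(z)$. These episodes follow $\rho$ below $z$, play $a$ at $z$, and follow $\pi$ above $z$. Given an accuracy $\epsilon\in(0,1]$, the \emph{score} of an event in a probe is
\[
F=KS\epsilon+\frac1m\,\#\{\text{episodes of the probe in which the event occurs}\}.
\]
The offset $KS\epsilon$ makes every score accurate up to a small relative error. Throughout, $\iota=\ln(9S^2T^2/\delta)$.

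Algorithm~\ref{alg:explore} is the exploration procedure. Its schedule of probes does not depend on any observation, so the episode index tells each agent which probe and route are being played.

\begin{algorithm}[t]
\caption{$\textsc{Explore}(\epsilon)$}\label{alg:explore}
\begin{algorithmic}[1]
\State \textbf{define:} $\lambda=1/(32KS^4)$ and $m=\lceil\iota/(\lambda^2KS\epsilon)\rceil$.
\For{stage $y=1,\dots,S$}
\State Reset the guides $\pi^1,\dots,\pi^y$ to play action $1$ everywhere.
\For{$x=y,\dots,1$, and for $z=x-1,\dots,1$} \Comment{iteration $(x,z)$}
\State All agents become \emph{uninformed}.
\State \textbf{Measure:} run $\textsc{Probe}(z,a,\pi^x,m)$ for each $a\in[A_z]$.
\State Let $F(a)$ be the score of ``$x$ is visited''.
\State Every agent in $O(x)$ becomes \emph{informed}, with value $a^\star=\arg\max_aF(a)$.
\For{each $(u,u')$ with $x\le u<u'\le y$ in lexicographic order, and each $c\in[A_z]$}
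\State \textbf{Relay:} run $\textsc{Probe}(u,a,\pi^{u'},m)$ for each $a\in[A_u]$, except that
\Statex \hspace{6em} $o(u)$ plays $1$ at $u$ instead of $a$ unless it is informed with value $c$.
\For{each uninformed agent $i$, and each state $s>u$ with $i\in O(s)$}
\State Let $F_s(a)$ be the score of ``$s$ is the first state above $u$ that $i$ observes''.
\If{$(1-\lambda)\max_aF_s(a)>(1+\lambda)\min_aF_s(a)$}\label{line:test}
\State Agent $i$ becomes informed with value $c$.
\EndIf
\EndFor
\EndFor
\State \textbf{Commit:} if $o(z)$ is informed, it sets $\pi^x(z)$ to its value.
\EndFor
\State Fix the policies of the routes in $\calR(y)$ using the current guides.
\EndFor
\end{algorithmic}
\end{algorithm}

To obtain $\sqrt T$ regret, Algorithm~\ref{alg:main} repeats the exploration at increasing accuracy, while each owner privately deletes suboptimal actions. An owner asked to play a deleted action plays its smallest \emph{active} (undeleted) action instead. To the others, this merely changes the unknown MDP.

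There is one complication. The precision needed at a state depends on how often the team could reach it, which its owner does not know. The owner therefore tightens its deletion rule as visits accumulate. A deletion may spoil the experiments in progress without the others noticing. We repeat the experiments often enough that one repetition is undisturbed, and keep only lower confidence bounds, which remain valid in spoiled repetitions.

\begin{algorithm}[t]
\caption{Elimination for Teams with Private States}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{define:} $\epsilon_\ell=2^{-\ell}$, $m_\ell=\lceil32\iota/\epsilon_\ell^2\rceil$, and $J=S(\lfloor\log_2T\rfloor+1)+1$.
\State \textbf{define:} $L_\ell$ is the scheduled length of phase $\ell$, and $\Lambda_\ell=4HS\epsilon_{\ell-1}L_\ell$.
\State \textbf{initialize:} all actions are active.
\For{phase $\ell=0,1,2,\dots$, until $T$ episodes have been played}
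\For{round $1,\dots,J$}
\State Run $\textsc{Explore}(\epsilon_\ell)$, and reset $\hat\pi$ to play action $1$ everywhere.
\For{$z=S,\dots,1$} \Comment{evaluation}
\For{$a\in[A_z]$}
\State Run $\textsc{Probe}(z,a,\hat\pi,m_\ell)$, in which $o(z)$ sees $\nu$ rewards-to-go from $z$, with mean $\hat Q$.
\State $o(z)$ sets $\Ql(z,a)=\max\{0,\hat Q-H\sqrt{\iota/\nu}\}$, or $0$ if $\nu=0$.
\EndFor
\State $o(z)$ sets $\hat\pi(z)=\arg\max_a\Ql(z,a)$.
\EndFor
\EndFor
\State For each active $(s,a)$, $o(s)$ lets $\Ql_\ell(s,a)$ be the largest $\Ql(s,a)$ of the $J$ rounds.
\State It then sets $\hat\Delta_\ell(s,a)=\max_{a'\text{ active}}\Ql_\ell(s,a')-\Ql_\ell(s,a)$.
\EndFor
\Statex \textbf{Deletion rule in phase $\ell\ge1$.} Suppose that an episode brings the number $\tau$ of visits to $s$ in this phase to a power of two with $\tau\ge2\iota$. After that episode, $o(s)$ permanently deletes every active $a$ with $\tau\hat\Delta_{\ell-1}(s,a)>\Lambda_\ell$.
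\end{algorithmic}
\end{algorithm}

We now state the lemmas used in the analysis. Proofs not given here are in Appendix~\ref{app:proofs}. That appendix also defines an event $\calE$, of probability at least $1-\delta$, on which all empirical quantities concentrate. Lemmas~\ref{lem:signal}--\ref{lem:eval} assume $\calE$, and concern one complete round with accuracy $\epsilon$ played in a fixed MDP.

\begin{definition}\label{def:heavy}
For $s=1,\dots,S$ in turn, let $w(s)$ be the largest probability, over all policies, of visiting $s$ without first visiting a light state. Call $s$ \emph{light} if $w(s)<\epsilon$, and \emph{heavy} otherwise.

Now fix a stage $y$ and its final guides. For $z<x\le y$, let $q_x(z,a)$ be the probability of reaching $x$ from $z$ by playing $a$ and then following $\pi^x$. Put
\[
v_x(z)=q_x(z,\pi^x(z)),\qquad\adv_x(z)=\max_aq_x(z,a)-v_x(z).
\]
Also put $v_x(x)=1$, and $v_x=0$ above $x$ and at $\bot$. We say that $z$ \emph{obstructs} $x$, and write $z\to x$, if both states are heavy and
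\[
\mu(z)\,\adv_x(z)>\frac{w(x)}{4S^2}.
\]
\end{definition}

An obstruction is a place where a guide makes a significant mistake. The next lemma says that it arises only when the owner was not informed, and that it then serves as a channel from that owner.

\begin{lemma}\label{lem:signal}
The following hold in iteration $(x,z)$ of stage $y$.
\begin{enumerate}
\item[(i)] Every informed agent holds the value $a^\star$.
\item[(ii)] If $z\to x$, then $o(z)$ is never informed during this iteration.
\item[(iii)] Let $x\le u<u'\le y$ and $u\to u'$. Suppose that every path from $u$ to $u'$ contains a state, other than $u$, that agent $i$ observes. If $o(u)$ is informed when the pair $(u,u')$ comes up, then $i$ is informed once this pair has been processed.
\end{enumerate}
\end{lemma}

Our key lemma follows. It is the only place where the definition of a hierarchy enters the upper bound.

\begin{lemma}\label{lem:key}
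In every stage, every chain $y_1\to y_2\to\dots\to y_k$ is a hierarchy.
\end{lemma}

\begin{proof}
If $y_l\to y_{l+1}$, then $q_{y_{l+1}}(y_l,a)>0$ for some $a$. Hence the states lie on a common path of $G$. Fix $j<k$, let $i=o(y_j)$, and consider iteration $(x,z)=(y_{j+1},y_j)$. By Lemma~\ref{lem:signal}(ii), agent $i$ is never informed. In particular, it does not observe $y_{j+1}$.

The owner of $y_{j+1}$ is informed by the measurement. The pairs $(y_l,y_{l+1})$, for $l=j+1,\dots,k-1$, then come up in this order. Since $o(y_{l+1})$ observes $y_{l+1}$, Lemma~\ref{lem:signal}(iii) shows inductively that $o(y_l)$ is informed when $(y_l,y_{l+1})$ comes up.

Now apply Lemma~\ref{lem:signal}(iii) to agent $i$. As $i$ stays uninformed, for each such $l$ there is a path from $y_l$ to $y_{l+1}$ on which $i$ observes no state after $y_l$. Concatenating these paths gives the path required by Definition~\ref{def:hier}.
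\end{proof}

The routes try all actions along every hierarchy, so they repair every chain of obstructions.

\begin{lemma}\label{lem:cover}
Every heavy state $y$ satisfies $\mu(y)\ge w(y)/2$.
\end{lemma}

This coverage makes the evaluation accurate at each state, in proportion to how often the state can be reached.

\begin{lemma}\label{lem:eval}
For every policy $\pi$ and every $(s,a)$, we have $d^\pi(s)\big(Q_*(s,a)-\Ql(s,a)\big)\le HS\epsilon$.
\end{lemma}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For every information structure and every MDP on it, with probability at least $1-\delta$, Algorithm~\ref{alg:main} guarantees
\[
\Reg(T)=\otil\Big(HS^{5/2}\sqrt{KT}+HS^{14}AK^2\Big).
\]
\end{theorem}

\begin{proof}
We work on $\calE$. Let $d_\ell(s)$ be the largest value of $d^\pi(s)$ over policies that use only actions active at the end of phase $\ell$. We show by induction on $\ell$ that phase $\ell$ deletes no optimal action, and that if the phase is completed, then
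\begin{equation}\label{eq:gap}
d_\ell(s)\,\big|\hat\Delta_\ell(s,a)-\Delta(s,a)\big|\le HS\epsilon_\ell\qquad\text{for all $(s,a)$ active at its end.}
\end{equation}

\emph{Deletions are correct.} Phase $0$ deletes nothing, so let $\ell\ge1$. On $\calE$, state $s$ is visited at most $2L_\ell d_{\ell-1}(s)+\iota$ times in phase $\ell$. Whenever the deletion rule is applied, $\tau\ge2\iota$, and hence $\tau\le4L_\ell d_{\ell-1}(s)$. By \eqref{eq:gap} for phase $\ell-1$,
\begin{equation}\label{eq:test}
\tau\,\big|\hat\Delta_{\ell-1}(s,a)-\Delta(s,a)\big|\le\Lambda_\ell .
\end{equation}
Thus no action with $\Delta(s,a)=0$ is deleted.

\emph{Estimates are accurate.} At most $J-1$ episodes of a phase are followed by a deletion, so some round contains none. This round is played in a fixed MDP, in which each deleted action is a copy of an active one. Since all optimal actions are active, this MDP has the same $V_*$ as the original, and the same $Q_*$ on active actions. Lemma~\ref{lem:eval} therefore gives
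\[
d_\ell(s)\big(Q_*(s,a)-\Ql_\ell(s,a)\big)\le HS\epsilon_\ell
\]
for every $a$ that is active at the end of the phase. Such an action was active in all $J$ rounds, and every reward-to-go recorded for it has conditional mean at most $Q_*(s,a)$. Hence $\Ql_\ell(s,a)\le Q_*(s,a)$ on $\calE$. These two bounds also apply to an optimal action, and \eqref{eq:gap} follows.

\emph{Regret within a phase.} Let $X_t$ be the sum of the gaps of the actions played in episode $t$. Consider the $\tau'$-th visit to $s$ in a phase $\ell\ge1$, where $\tau'>4\iota$. The action played has survived the deletion rule at some count $\tau\ge\tau'/2$. By \eqref{eq:test}, its gap is at most $2\Lambda_\ell/\tau\le4\Lambda_\ell/\tau'$. Summing over visits and states,
\begin{equation}\label{eq:phase}
\sum_{t\in\text{phase }\ell}X_t\le4SH\iota+4S\Lambda_\ell(1+\ln T).
\end{equation}

\emph{Lengths of the phases.} Algorithm~\ref{alg:explore} has at most $S^3$ iterations. Each uses at most $Km$ episodes to measure and $(S-1)AKm$ episodes to relay, where $m=\lceil1024KS^7\iota/\epsilon\rceil$. The evaluation uses exactly $Km_\ell$ episodes. Therefore
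\[
SK\epsilon_\ell^{-2}\le L_\ell=\otil\big(SK\epsilon_\ell^{-2}+S^{12}AK^2\epsilon_\ell^{-1}\big).
\]
If phase $\ell\ge1$ starts, then $L_{\ell-1}\le T$, so $\epsilon_\ell^{-1}\le2\sqrt{T/(SK)}$. Thus there are $\mathcal O(1+\log T)$ phases, and
\[
S\Lambda_\ell=8HS^2\epsilon_\ell L_\ell=\otil\big(HS^{5/2}\sqrt{KT}+HS^{14}AK^2\big).
\]
Phase $0$ contributes at most $H^2L_0=\otil(HS^{13}AK^2)$ to $\sum_tX_t$. Finally, $\Reg(T)\le2\sum_tX_t+4H^2\iota$ on $\calE$. Summing \eqref{eq:phase} over the phases completes the proof.
\end{proof}

Signaling enters only the second term of the bound, which is polylogarithmic in $T$. This is because exploration needs only relative accuracy, so its length grows as $1/\epsilon$ rather than $1/\epsilon^2$. Combining the two theorems gives the classification.

\begin{corollary}\label{cor:class}
\begin{enumerate}
\item[(a)] Fix any transitive graph with its owners and observers, and give each state $A\ge2$ actions. For $T\ge A^{3D+2}$, the minimax expected regret is $\widetilde\Theta(\sqrt{A^DT})$, up to factors depending only on $S$.
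\item[(b)] A family of layered patterns admits expected regret $\mathrm{poly}(n,A,H)\cdot T^{1-c}$, for some $c>0$ and all $n,A,T$, if and only if its depth is bounded. In that case it admits regret $\otil(\mathrm{poly}(n,A,H)\sqrt T)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main} with $\delta=1/T$ and $K\le(eSA/D)^D$. In (a), the condition on $T$ gives $A^{2D+1}\le\sqrt{A^DT}\le T$, and the lower bound is Theorem~\ref{thm:lower}(a). For the converse in (b), take a pattern of depth $D\ge2$, and set $A=n-1=H$ and $T=H^D$. Theorem~\ref{thm:lower}(b) gives regret at least $T/32$. The claimed bound would imply $H^{cD}\le\mathrm{poly}(H)$, which fails for large $D$.
\end{proof}

\subsection{Extensions}

\paragraph{Private Rewards Case.}
Rewards are used only by the owner of a state, to evaluate its own actions. Theorem~\ref{thm:main} therefore holds unchanged if each agent receives its own noisy rewards-to-go, in $[0,H]$ and with the correct conditional means. The agents may then have no common observation at all.

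\paragraph{Unknown Observers Case.}
The proof remains valid if $\calR(y)$ is enlarged and $K$ is redefined as $\sum_yA_y|\calR(y)|$. Given a bound $\bar D$ with $D\le\bar D\le S$, we may use all increasing sequences of at most $\bar D$ states in place of the hierarchies. This gives Theorem~\ref{thm:main} with $K\le(eSA/\bar D)^{\bar D}$. An agent then needs only $\bar D$, the numbering of the states, and the action counts. It need not know $G$, nor who owns or observes the other states.

\paragraph{Simultaneous Moves Case.}
Suppose that rewards are common, and that at state $s$ a set $I(s)$ of its observers move simultaneously, with $A_s$ joint actions. Treat each distinct set $I(s)$ as one virtual agent, which observes the states seen by all of its members. Our algorithm is deterministic, so each member can simulate the virtual agent, as in the common information approach. Theorem~\ref{thm:main} then applies with $D\le2^N-1$. Thus every finite-horizon cooperative Markov game with a fixed number of agents has polynomial $\sqrt T$ regret, provided only that an agent sees the state whenever it moves.

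\section{Conclusion and Future Directions}

We have shown that a team does not need a common state to learn an optimal policy efficiently. Whenever an agent's mistake matters, that agent can signal to those it affects, and the only mistakes that survive this process lie along hierarchies. For transitive and layered structures, a cost exponential in the hierarchy depth is both necessary and sufficient. Depth is reduced by letting agents see what happens after they act, whereas seeing what happened before does not reduce it.

Several questions remain. For layered structures with $n=A+1$, our upper and lower bounds differ by roughly a factor of two in the exponent. For graphs that are neither layered nor transitive, we have only the upper bound. It would also be interesting to replace the agreed schedule by independent local update rules, and to allow rich private observations.

\appendix

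\section{Supplementary Details}

\subsection{More Related Work}\label{app:related}

Several ingredients come from single-agent learning. The backward construction of a policy is policy search by dynamic programming \citep{bagnell}, which \citet{misra} use to build exploratory policies. Its analysis rests on the performance difference lemma \citep{kakade}. Discarding hard-to-reach states in the analysis, so as to avoid a reachability assumption, follows \citet{mhammedi}. Eliminating actions according to the product of their gap and their reachability appears in \citet{wagenmaker}.

Signaling through the controlled system is classical in decentralized control. For known linear systems, \citet{kobayashi} relate controllability to which stations can signal to which others. In multi-player bandits, agents signal through collisions \citep{boursier} or through observed deviations \citep{chang23}. In those settings the channel is known in advance. Here it depends on unknown dynamics and is found by the same exploration that it supports. Finally, the depth of a transitive structure resembles the maximum acyclic subgraph parameter for bandits with feedback graphs \citep{alon}, although it appears in our bounds as an exponent.

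\section{Omitted Proofs}\label{app:proofs}

\paragraph{The event $\calE$.}
The schedule is deterministic, and the policy actually played in an episode is determined by the earlier episodes. For a score $F$, let $\bar F$ be obtained by replacing each indicator with its conditional probability given the earlier episodes. Let $\calE$ be the event that all of the following hold.
\begin{enumerate}
\item[(E1)] In every completed probe of Algorithm~\ref{alg:explore}, every score satisfies $|F-\bar F|\le\lambda\bar F$.
\item[(E2)] In every completed evaluation probe at a state $z$, we have $\nu\ge M/2-2\iota$, where $M$ is the sum of the conditional probabilities of visiting $z$. If $\nu\ge1$, then $\hat Q$ is within $H\sqrt{\iota/\nu}$ of the average of the conditional means of the $\nu$ rewards-to-go.
\item[(E3)] In every phase, the number of visits to each state is at most $\iota$ plus twice the sum of the conditional probabilities of visiting it.
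\item[(E4)] $\Reg(T)\le2\sum_tX_t+4H^2\iota$.
\end{enumerate}
Condition (E1) follows from Lemma~\ref{lem:mult} with $\beta=\lambda$, because $\iota/(\lambda m)\le\lambda KS\epsilon$. The first part of (E2) uses $\beta=\frac12$, and (E3) uses $\beta=1$. For the second part of (E2), apply Lemma~\ref{lem:azuma} for each possible $\nu\le T$. Here each reward-to-go is centered by its mean given the history up to that visit, and the sequence is padded with zeros. For (E4), telescoping $V_*$ along an episode shows that its regret equals the conditional mean of $X_t$. We then apply Lemma~\ref{lem:mult} to $X_t/H^2$ with $\beta=\frac12$.

There are at most $T$ probes, at most $T$ phases, and at most $2S^2$ scores per probe. So we use at most $4S^2T+T(2T+1)+ST+1\le9S^2T^2$ one-sided inequalities, each of which fails with probability at most $e^{-\iota}$. Hence $\Prob(\calE)\ge1-\delta$. This argument does not condition on which rounds are undisturbed. All remaining arguments are deterministic given $\calE$.

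\begin{proof}[Proof of Lemma~\ref{lem:signal}]
We begin with three facts.

First, every scored event depends only on the part of the trajectory above the probed state $u$. Episodes that miss $u$ are unaffected by the action assigned to $u$. Thus, for two probes that differ only in playing $a$ or $a'$ at $u$,
\begin{equation}\label{eq:diff}
\bar F(a)-\bar F(a')=\mu(u)\big(\Prob(\text{event}\mid u,a)-\Prob(\text{event}\mid u,a')\big).
\end{equation}

Second, let $x'\le y$ be heavy. Under any policy, a given light state is the first light state visited with probability less than $\epsilon$. Hence every policy visits $x'$ with probability at most $w(x')+(S-1)\epsilon\le Sw(x')$. Apply this to the policy that follows $\pi$ below $s$ and $\pi^{x'}$ from $s$ on. We get $d^\pi(s)v_{x'}(s)\le Sw(x')$ for all $\pi$ and $s$. A probe has at most $K$ routes, and $KS\epsilon\le KSw(x')$. So, for any event that entails a visit to $s$,
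\begin{equation}\label{eq:scale}
\bar F\cdot v_{x'}(s)\le2KS\,w(x').
\end{equation}

Third, consider the test in line~\ref{line:test} of Algorithm~\ref{alg:explore}. By (E1), it does not fire if $\bar F_s(a)$ is the same for all $a$. Conversely, if it does not fire, then $(1-\lambda)^2\max_a\bar F_s(a)\le(1+\lambda)^2\min_a\bar F_s(a)$. Since $\big(\frac{1-\lambda}{1+\lambda}\big)^2\ge1-4\lambda$, this gives
\begin{equation}\label{eq:silent}
\max_a\bar F_s(a)-\min_a\bar F_s(a)\le4\lambda\max_a\bar F_s(a).
\end{equation}

(i) The observers of $x$ see the same visits to $x$, so they compute the same $a^\star$. Suppose that all informed agents hold $a^\star$, and consider a relay step with $c\ne a^\star$. The sender plays action $1$ in all $A_u$ probes, so no test fires. The claim follows by induction over the relay steps.

(ii) Suppose that $x$ is heavy and that $o(z)$ becomes informed. By (i), $\pi^x(z)=a^\star$. The guide $\pi^x$ was already final above $z$ during the measurement. Since $a^\star$ maximizes $F$, we obtain from \eqref{eq:diff}, (E1), and \eqref{eq:scale} with $s=x'=x$ that
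\[
\mu(z)\adv_x(z)=\max_a\bar F(a)-\bar F(a^\star)\le2\lambda\max_a\bar F(a)\le4\lambda KS\,w(x)\le\frac{w(x)}{4S^2}.
\]
Hence $z$ does not obstruct $x$.

(iii) Since $u'>x$, the guide $\pi^{u'}$ is already final. Consider the relay step for $(u,u')$ with $c=a^\star$, in which the sender does play $a$ in the probe indexed by $a$. Let $p(s|a)$ be the probability that $s$ is the first state above $u$ observed by $i$, when we play $a$ at $u$ and then follow $\pi^{u'}$. Every path from $u$ to $u'$ contains such a state, so the Markov property gives
\[
q_{u'}(u,a)=\sum_sp(s|a)\,v_{u'}(s).
\]
Suppose that $i$ remains uninformed, so that none of its tests fires. By \eqref{eq:diff}, \eqref{eq:silent} and \eqref{eq:scale}, for all $a$ and $a'$,
\[
\mu(u)\big|q_{u'}(u,a)-q_{u'}(u,a')\big|\le\sum_s\big|\bar F_s(a)-\bar F_s(a')\big|\,v_{u'}(s)\le S\cdot4\lambda\cdot2KS\,w(u')=\frac{w(u')}{4S^2}.
\]
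This contradicts $u\to u'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We use induction on $y$. Let $y$ be heavy, and assume that $w(z)\le2\mu(z)$ for all heavy $z<y$. All guides below are those of stage $y$.

Fix a heavy $x\le y$ and a policy $\pi$ attaining $w(x)$. Let $s_1,s_2,\dots$ be its trajectory. Let $\sigma$ be the first time at which it is at a light state, at a state $s\ge x$, or at $\bot$. Then $w(x)=\Prob(s_\sigma=x)\le\E[v_x(s_\sigma)]$. Telescoping gives
\begin{align*}
w(x)&\le\E[v_x(s_1)]+\E\sum_{h<\sigma}\big(q_x(s_h,\pi(s_h))-v_x(s_h)\big)\\
&\le d^{\pi^x}(x)+\sum_{\text{heavy }z<x}w(z)\,\adv_x(z),
\end{align*}
because $z$ is visited before time $\sigma$ with probability at most $w(z)$.

If $z$ does not obstruct $x$, then $w(z)\adv_x(z)\le2\mu(z)\adv_x(z)\le w(x)/(2S^2)$. These terms total at most $w(x)/(2S)$. If $z\to x$, we use $\adv_x(z)\le\sum_aq_x(z,a)$. With $\kappa=(1-\frac1{2S})^{-1}$, we obtain for every heavy $x\le y$
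\[
w(x)\le\kappa\Big(d^{\pi^x}(x)+\sum_{z\to x}\ \sum_{a\in[A_z]}w(z)\,q_x(z,a)\Big).
\]
Now unroll this recursion from $x=y$. A chain has at most $S$ states, and $\kappa^S\le2$ by Bernoulli's inequality. Therefore
\[
w(y)\le2\sum_{y_1\to\dots\to y_k=y}\ \ \sum_{a_1,\dots,a_{k-1}}d^{\pi^{y_1}}(y_1)\prod_{j=1}^{k-1}q_{y_{j+1}}(y_j,a_j),
\]
where the sum includes the chain with $k=1$. By Lemma~\ref{lem:key}, the terms are indexed by distinct routes $\rho\in\calR(y)$. Each term is the probability that the policy of $\rho$ visits all of $y_1,\dots,y_k$, which is at most $d^\rho(y)$. Hence $w(y)\le2\mu(y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
When $z$ is evaluated, $\hat\pi$ is already final above $z$. So each reward-to-go recorded for $(z,a)$ has conditional mean $Q^{\hat\pi}(z,a)$, and (E2) gives $\Ql(z,a)\le Q^{\hat\pi}(z,a)$ for all $(z,a)$.

If $z$ is heavy, Lemma~\ref{lem:cover} shows that the quantity $M$ in (E2) satisfies
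\[
M\ge\frac{32\iota}{\epsilon^2}\,\mu(z)\ge\frac{16\iota\,w(z)}{\epsilon^2}\ge16\iota.
\]
Hence $\nu\ge M/4\ge4\iota w(z)/\epsilon^2$, and
\[
Q^{\hat\pi}(z,a)-\Ql(z,a)\le2H\sqrt{\iota/\nu}\le\frac{H\epsilon}{\sqrt{w(z)}}.
\]

Let $\phi=Q_*-\Ql$, which takes values in $[0,H]$, and set $\phi=0$ at $\bot$. Let $\pi_*$ be optimal from every state. By the choice of $\hat\pi$, every state $s'$ satisfies $V^{\hat\pi}(s')\ge\Ql(s',\hat\pi(s'))\ge\Ql(s',\pi_*(s'))$. Thus $V_*(s')-V^{\hat\pi}(s')\le\phi(s',\pi_*(s'))$, and for heavy $z$,
\begin{equation}\label{eq:phi}
\phi(z,a)\le\frac{H\epsilon}{\sqrt{w(z)}}+\E_{s'\sim P(\cdot|z,a)}\big[\phi(s',\pi_*(s'))\big].
\end{equation}

Consider the policy that follows $\pi$ below $s$, plays $a$ at $s$, and follows $\pi_*$ above $s$. Let $p(z)\le w(z)$ be its probability of visiting $z$ without first visiting a light state. Then
\[
d^\pi(s)\,\phi(s,a)\le p(s)\,\phi(s,a)+H\sum_{\text{light }z<s}p(z).
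\]
Unroll \eqref{eq:phi} from $(s,a)$ until the first light state, where we use $\phi\le H$. This gives
\[
d^\pi(s)\,\phi(s,a)\le\sum_{\text{heavy }z}p(z)\frac{H\epsilon}{\sqrt{w(z)}}+\sum_{\text{light }z}p(z)H\le HS\epsilon,
\]
because every term in the two sums is at most $H\epsilon$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:mult}
Let $\xi_1,\dots,\xi_k\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$. Put $\Xi=\sum_t\xi_t$ and $M=\sum_t\E[\xi_t|\mathcal F_{t-1}]$. For $\beta\in(0,1]$, each of the inequalities
\[
\Xi-M\le\beta M+\iota/\beta\qquad\text{and}\qquad M-\Xi\le\beta M+\iota/\beta
\]
holds with probability at least $1-e^{-\iota}$.
\end{lemma}

\begin{proof}
Convexity and the bound $e^{\pm\beta}-1\le\pm\beta+\beta^2$ give
\[
\E[e^{\pm\beta\xi_t}|\mathcal F_{t-1}]\le\exp\big((\pm\beta+\beta^2)\,\E[\xi_t|\mathcal F_{t-1}]\big).
\]
Hence $\exp(\pm\beta(\Xi-M)-\beta^2M)$ has mean at most one. The claim follows from Markov's inequality.
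\end{proof}

\begin{lemma}[Hoeffding--Azuma inequality]\label{lem:azuma}
Let $\xi_1,\dots,\xi_k$ be martingale differences, each of which lies in a predictable interval of length $H$. Then each of the events $\sum_t\xi_t>H\sqrt{k\iota}$ and $\sum_t\xi_t<-H\sqrt{k\iota}$ has probability at most $e^{-2\iota}$.
\end{lemma}

\end{document}
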